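# Bounding the Awareness Needed to Act in Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that is unaware of most of a problem's variables and actions can still act well if it discovers the right ones. We determine how many it must discover in the worst case. In a factored Markov decision process with bounded scopes, independent start variables and no arbitrarily rare events, the awareness needed for $\epsilon$-optimal behaviour is bounded independently of the numbers of variables and actions. The best such bound is a tower of exponentials of height $\log_{1/\gamma}(1/\epsilon)+O(1)$, where $\gamma$ is the discount factor. An agent that starts with a single action attains this height by consulting an expert who may be wrong most of the time. No agent or expert can lower the height by more than an additive constant.

## 1 Introduction

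Factored Markov decision processes (FMDPs) describe large sequential problems through many small dependencies. Learning guarantees for them grow with the numbers of variables and actions (Osband and Van Roy, 2014; Rosenberg and Mansour, 2021). This is acceptable when a designer has listed everything that matters. It is less so when the agent must discover its variables and actions, and the supply of both is effectively endless.

Consider an agent that is put in charge of a chemical plant, knowing one procedure and none of the sensors. An engineer can point out better procedures and the readings they depend on, but will never finish describing the plant. Does a larger plant need more teaching? Or is there a point, set only by the accuracy we want, after which the agent can ignore everything else?

Innes and Lascarides (2019) formalised this kind of learning. Their agent gains variables and actions through dialogue with an expert. Their guarantee is asymptotic, and assumes that every variable matters to the optimal policy. Their experiments, however, show an agent doing almost as well when a tolerant expert leaves part of the problem unmentioned. They leave three matters to future work: budgets on communication, fallible experts, and questions about the structure of the transitions.

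Sparse dependencies do not obviously bound what must be taught. We could trace the reward's ancestors back a few steps, but each action has its own dependencies, so this may collect every variable. Further, every state may have its own optimal action.

We establish three results. Write $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(i+1)=2^{\mathrm{Tow}(i)}$, and let $\log^* x$ be the least $i$ with $\mathrm{Tow}(i)\ge x$. First, the awareness $\mathrm{Aw}(\epsilon)$ needed for $\epsilon$-optimal behaviour has a bound that does not depend on the size of the problem (Section 3.2). Second, an agent can acquire enough awareness from a fallible expert, with experience and communication that are also independent of that size (Section 3.4). Third, both bounds are tight up to an additive constant in their height (Section 4), so that

$$\log^*\mathrm{Aw}(\epsilon)=\log_{1/\gamma}(1/\epsilon)+O(1).$$

In words, each further step of foresight costs one exponential in awareness.

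## 2 The Learning Task

### 2.1 Local FMDPs

An FMDP has finite sets of variables $\mathcal X^+$ and actions $A^+$. A state $s$ assigns a value to each variable, and $s[\mathcal X]$ is its projection onto $\mathcal X$. Each action $a$ has a dynamic Bayesian network (DBN) without synchronic arcs:

$$P(s'\mid s,a)=\prod_{X\in\mathcal X^+}\theta^a_X\big(s'[X]\;\big|\;s[\mathit{Pa}^a_X]\big).$$

An episode starts in a random state $s_0$ and stops on reaching the terminal set $\mathcal S_e$. Its return is $G=\sum_m\gamma^m\mathcal R(s_m)$, including the terminal state, where $\mathcal R(s)\in[0,1]$ and $0<\gamma<1$. The optimal value functions satisfy

$$Q_+(s,a)=\mathcal R(s)+\gamma\,\mathbf 1[s\notin\mathcal S_e]\sum_{s'}P(s'\mid s,a)V_+(s'),\qquad V_+(s)=\max_aQ_+(s,a).$$

The error of a policy is $\mathit{Err}(\pi)=\mathbb E\,V_+(s_0)-\mathbb E_\pi G$.

Call a product distribution *$q$-regular* if each of its nonzero marginal probabilities is at least $1/q$.

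**Definition 1 (Local FMDP).** An FMDP is *$(d,q)$-local* if:

1. every parent set has at most $d$ members;
2. $\mathcal R$ and membership of $\mathcal S_e$ each depend on at most $d$ variables;
3. every variable has at most $q$ values;
4. the start distribution and all distributions $P(\cdot\mid s,a)$ are $q$-regular products.

Deterministic transitions are allowed, and so are decision trees of bounded depth. Nothing limits $|\mathcal X^+|$, $|A^+|$, the number of children of a variable, or the number of variables an action changes. Throughout, $d\ge2$, $q\ge2$ and $\gamma$ are fixed, and $O(1)$ may depend on them.

### 2.2 Awareness

As in Innes and Lascarides (2019), an agent cannot observe a variable or perform an action of which it is unaware.

**Definition 2 (Awareness).** A policy has *awareness $N$* if it observes only a fixed set of at most $N$ variables and uses only a fixed set of at most $N$ actions. It may randomise, see rewards and remember its history. $\mathrm{Aw}(\epsilon)$ is the least $N$ such that every $(d,q)$-local FMDP with discount $\gamma$ has a policy with awareness $N$ and error at most $\epsilon$.

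It is not clear from the definition that $\mathrm{Aw}(\epsilon)$ is finite.

## 3 Acting Well with Bounded Awareness

We first show that a small set of actions needs only a small set of variables. We then show that a small set of actions suffices, and that an expert will reveal one. Proofs are in the technical supplement.

### 3.1 From Actions to Variables

For nonempty $B\subseteq A^+$, value iteration restricted to $B$ computes $V_0^B=\mathcal R$ and

$$V_h^B(s)=\mathcal R(s)+\gamma\,\mathbf 1[s\notin\mathcal S_e]\max_{a\in B}\sum_{s'}P(s'\mid s,a)V^B_{h-1}(s').\tag{1}$$

These values increase with both $h$ and $B$. Let $Z_0(B)$ contain the variables that determine reward and termination. Let $Z_h(B)$ add to $Z_{h-1}(B)$ the parents of its members under all actions in $B$.

**Lemma 1.** *The function $V_h^B$ depends only on $Z_h(B)$, and $|Z_h(B)|\le(2d|B|)^{h+1}$. For $h\ge1$, some deterministic stationary policy $\pi$ observes only $Z_h(B)$, uses only $B$, and has $V_\pi\ge V_h^B$.*

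This is the policy that structured value iteration (Boutilier et al., 2000) would compute from $B$.

### 3.2 Few Actions Suffice

Suppose that each time the agent meets a random state, it is shown a plan that works there and depends on few variables. The plan also works in some other states. Lemma 2 says that a bounded number of these plans covers nearly all states, even if an adversary chooses them and is usually wrong.

**Lemma 2.** *Let $u\ge16$ be an integer, $\mu$ a $u$-regular product distribution on a finite space $\Omega$, and $g:\Omega\to[0,1]$ any function. In each of $M=2^{u^3}$ rounds, a point $x_i\sim\mu$ is drawn independently of the past. An adversary then picks $f_i:\Omega\to[0,1]$ depending on at most $u$ coordinates. Suppose that, given the past and $x_i$, we have $f_i(x_i)\ge g(x_i)$ with probability at least $1/u$. Then*

$$\mathbb E\;\mu\{x:\max_if_i(x)\le g(x)-1/u\}\le2^{-u^3/2}.$$

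We apply this once per step of the horizon. A plan for $h$ steps is one action together with a small action set for the remaining $h-1$ steps. By Lemma 1 its value depends on few variables, so exponentially many such plans cover most states. Define

$$C=\lceil4dq/\gamma\rceil,\qquad N_0=1,\qquad u_h=(CN_{h-1})^{h+1},\qquad N_h=2^{u_h^4}.\tag{2}$$

**Lemma 3.** *In a $(d,q)$-local FMDP, for every $h\ge0$ and every $q$-regular product distribution $\mu$ on states, there is a nonempty $B$ with $|B|\le N_h$ and*

$$\mathbb E_\mu[V_+-V_h^B]\le\gamma^h/(1-\gamma).$$

*Moreover, $N_h\le\mathrm{Tow}(h+\log^*C+5)$.*

**Theorem 1.** *Let $0<\epsilon<1$ and $H=\lceil\log_{1/\gamma}\frac1{\epsilon(1-\gamma)}\rceil$. Every $(d,q)$-local FMDP has a deterministic stationary policy with error at most $\epsilon$ and awareness $\mathrm{Tow}(H+\log^*C+6)$.*

### 3.3 Expert Guidance

Theorem 1 does not say how to find the policy. An expert may know the optimal action in each state without knowing which small set of actions works well overall, and its advice might never repeat. We therefore let it choose freely among correct replies.

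The agent starts aware of one action $a_0$ and no variables. It sees rewards and terminations, and may abandon an episode to start a new one. It can obtain three kinds of reply.

- **Action advice.** After the agent acts in state $s$, the expert names an action for $s$. The reply is correct if that action maximises $Q_+(s,\cdot)$.
- **Reward scope.** The agent asks which variables determine reward and termination.
- **Parents.** The agent asks for the parents of a known variable under a known action.

A reply of the last two kinds names at most $2d$ variables, and is correct if it includes all those asked for. The expert is *$\rho$-reliable* if each reply is correct with probability at least $\rho>0$, conditional on everything that has happened. Otherwise its replies are arbitrary.

This differs from the protocol of Innes and Lascarides in two ways. Correct advice must be optimal rather than merely better. Also, questions about parents replace their question of which variable distinguishes two states.

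That question is too weak when the expert chooses freely. Suppose reward comes from guessing one fair coin, and there are $n$ irrelevant coins, all tossed afresh at each step. Among $t$ visited states, every pair differs in more than $n/4$ irrelevant coins, except with probability $t^2e^{-n/8}$. A truthful expert can then give $n/4$ answers without naming the coin that matters.

### 3.4 Learning from the Expert

A new action may be useful only if the agent also learns how to follow it up. Algorithm 1 therefore replays each action it is taught and collects advice on what to do next. Let $H$ be the least positive integer with $8\gamma^H/(1-\gamma)^2\le\epsilon$, and put

$$v_m=2^m\,\lceil1/\rho\rceil\,(q^d+d)^H\,u_{H+1}.\tag{3}$$

> **Algorithm 1: Learning with bounded awareness**
>
> 1. Let $\Sigma_0$ contain only the empty sequence of actions.
> 2. For $m=0,\dots,H-1$:
>    - For each $\sigma\in\Sigma_m$, run $2^{v_m^3}$ episodes. In each, perform $\sigma$ and then $a_0$, and record the advice on this last step. Record $a_0$ if the episode ends sooner. Let $A_\sigma$ be the set of recorded actions.
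>    - Set $\Sigma_{m+1}=\{\sigma a:\sigma\in\Sigma_m,\ a\in A_\sigma\}$.
> 3. Set $B=\bigcup_\sigma A_\sigma$ and $r=\lceil\rho^{-1}(H+1)\ln(2d|B|/\gamma)\rceil$.
> 4. Ask for the reward scope $r$ times, and let $\mathcal X$ contain the variables named. Then do $H$ rounds. In each, ask $r$ times about every pair in $\mathcal X\times B$ not yet asked about, and add the named parents to $\mathcal X$ at the end of the round.
> 5. Let $\Pi$ contain all maps from assignments of $\mathcal X$ to $B$. Run each for $k=\lceil\gamma^{-2H}\ln(2|\Pi|)\rceil$ episodes, cut off after $H$ steps. Return the one with the highest average return.

**Theorem 2.** *Fix $\rho>0$ and let $0<\epsilon<1$. In every $(d,q)$-local FMDP and with every $\rho$-reliable expert, Algorithm 1 returns a policy with expected error at most $\epsilon$. Its total number of steps and replies is at most a number $U$ that is independent of $|\mathcal X^+|$ and $|A^+|$, with*

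$$\log^*U\le\log_{1/\gamma}(1/\epsilon)+O(1).$$

*Here the $O(1)$ also depends on $\rho$.*

The algorithm is not meant to be practical. The next section shows that no algorithm has a substantially lower tower as its worst-case cost.

## 4 Hard Problems and Results

### 4.1 The Audit Problem

In our hard problem, the agent's first action must copy a very long random string. A *register* of bits records which positions it copied correctly, with a one for each success. The remaining steps audit the register and shrink it to one bit, which is the reward.

An audit step splits the register into exponentially many blocks and draws a random address. A DBN with two parents per variable cannot look up the addressed block, so the agent does the lookup through its choice of action. The agent might open a different block. To deter this, the DBN writes zeros into the opened block according to which address bits were miscopied. The rest of the audit then checks the block and the address together.

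Formally, fix $H\ge11$, and let $b_{10}=512$ and $b_j=2^{b_{j-1}/32}$. There are registers $W_j\in\{0,1\}^{n_j}$ for $0\le j\le H$, with $n_0=1$. There is also a string $Y$ of $n_{H-1}$ fair coins, tossed afresh at each step. Action $(j,z)$ sets $W_{j-1}$ to $\phi_j(W_j,Y,z)$ and clears all other registers. The maps $\phi_j$ are as follows.

- **Finish ($1\le j\le10$).** Here $n_j=2^j$ and there is a single choice $z$. The map returns the bitwise conjunction of the two halves of $W_j$.
- **Audit ($10<j<H$).** Let $\ell=b_{j-1}-1$ and $n_j=2^\ell n_{j-1}$. The register has one block $w_z\in\{0,1\}^{n_{j-1}}$ for each $z\in\{0,1\}^\ell$. For a fixed *wiring* $\psi_j:[n_{j-1}]\to[\ell]$,
$$\phi_j(w,y,z)_i=w_{z,i}\wedge\big[y_{\psi_j(i)}=z_{\psi_j(i)}\big].\tag{4}$$
- **Copy ($j=H$).** Here $n_H=1$, $z\in\{0,1\}^{n_{H-1}}$, and $\phi_H(w,y,z)_i=w\wedge[y_i=z_i]$.

A clock $D_1,\dots,D_H$ evolves by $D_1'=1$ and $D_{i+1}'=D_i$, and the episode ends when $D_H=1$. The reward is $W_0$. At the start, $W_H=1$, $Y$ is uniform, and everything else is zero. Under each action every variable has at most two parents, so the problem is $(2,2)$-local.

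Define

$$F_0(w)=w,\qquad F_j(w)=\mathbb E_y\max_zF_{j-1}(\phi_j(w,y,z)).$$

This is the chance that a fully aware agent passes the remaining audit from $W_j=w$. Let $\nu$ make each bit one independently with probability $2/3$.

**Lemma 4.** *The wirings can be chosen so that, for $10\le j<H$,*

$$\nu\{w:F_j(w)>2^{-15}\}\le2^{-b_j}.$$

So any one first action works for only a $2^{-b_{H-1}}$ fraction of start states.

**Theorem 3.** *In the audit problem, every episode lasts $H$ steps and pays a single reward of 0 or 1 at the end. The optimal policy always receives 1. A policy receives 1 with probability at most $2^{-14}$ if it uses at most $\mathrm{Tow}(H-8)$ actions, or if it observes at most $\mathrm{Tow}(H-9)$ variables.*

The proof also covers policies that choose adaptively which variables to read, and policies that see the start state through any abstraction with at most $\mathrm{Tow}(H-8)$ values. A better set of features would therefore not help.

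The result also holds, with one extra step, when each action differs from a shared default DBN in a single variable. Give each sequence of choices $(z_H,\dots,z_j)$ its own copy of $W_{j-1}$ and its own token bit. The default DBN updates every copy from that of its parent sequence by $\phi_j$, and clears the root register, all tokens and a reward bit. The root register and root token start at one. The action for a sequence only copies its parent's token to its own. For each complete sequence, a final action sets the reward bit to the conjunction of its token and register. A reward then requires following one branch, which is the original problem.

### 4.2 The Price of Awareness

**Theorem 4.** *For fixed $d\ge2$, $q\ge2$ and $0<\gamma<1$, as $\epsilon\to0$,*

$$\log^*\mathrm{Aw}(\epsilon)=\log_{1/\gamma}(1/\epsilon)+O(1).$$

*For fixed $\rho$, the same formula holds for the least worst-case number of replies with which an agent can learn a policy of expected error at most $\epsilon$. The lower bound holds for every agent, expert and protocol in which a reply names at most one action.*

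There is an undiscounted version too. If $\gamma=1$ and episodes are cut off after $H$ steps, the proof of Lemma 3 goes through with $C=\lceil4dq/\epsilon\rceil$. Together with Theorem 3, it gives height $H+O(1)$ for each fixed $\epsilon\le1/2$, using policies that depend on the time step.

### 4.3 Why Locality Is Needed

Without the main conditions of Definition 1, awareness is unbounded even for episodes of one step. Each example below has $n$ input bits $X_i$. The optimal policy earns expected reward at least $1/2$ in the first and 1 in the others. We bound what $k$ actions can earn.

- **Rare events.** Each $X_i$ is one with probability $1/n$, and action $i$ copies $X_i$ to the reward bit. Then $k$ actions earn at most $k/n$.
- **Correlated starts.** Use the same actions, with exactly one uniformly chosen $X_i$ equal to one. The bound is again $k/n$.
- **Large parent sets.** The inputs are uniform, and action $z$ pays if $X=z$. Then $k$ actions earn at most $k2^{-n}$.
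- **Large reward scope.** The inputs are uniform, action $z$ sets $n$ bits to $[X_i=z_i]$, and the reward is their mean. Then $k$ actions earn at most $1/2+\sqrt{\ln k/(2n)}$.

## 5 Related Work

Halpern et al. (2010) introduced MDPs with unawareness and characterised when exploration can discover enough actions. Their bounds grow with the numbers of states and actions. Zhu et al. (2025) give regret bounds for an agent whose set of known states grows within a finite state space. Innes and Lascarides (2019) is the closest work, and supplies our model of unawareness. To our knowledge, no earlier result bounds awareness independently of both the number of variables and the number of actions, or shows that a tower is necessary.

Other work removes some of this dependence. Sparse sampling (Kearns et al., 2002) is independent of the number of states but not of the number of actions. Amortila et al. (2022) need few expert queries when values are linear in known features. Majumdar (2026) assumes that few actions influence the reward. We assume neither features nor a small action set, and instead derive the action set from the locality of the dynamics.

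Our proofs borrow several ideas. Lemma 2 rests on the sunflower lemma (Erdős and Rado, 1960), used as in the DNF sparsification of Gopalan et al. (2013), which Lovett et al. (2020) sharpened. Those results show that a small approximating formula exists. We need the stronger property that terms supplied adversarially at random points form one. Collecting advice one time step at a time follows the forward training of Ross and Bagnell (2010). The audit draws on recursive spot-checking in proof composition (Arora and Safra, 1998), and on Stockmeyer's (1974) use of one gadget to address an exponentially longer one. The overall picture, a size-free bound that must be a tower, parallels Gowers's (1997) result on graph regularity.

## 6 Conclusion

In a local FMDP, the amount an agent must discover is bounded in terms of the accuracy it wants, however large the problem is. A fallible expert can supply it without knowing which small model the agent will end up with. In the worst case the amount grows by one exponential per step of the horizon, so practical guarantees will need assumptions beyond sparse dependencies. Two questions remain open. Our hard problem has deterministic registers, and we do not know whether the same height is needed when every transition is noisy. We also do not know whether an agent can learn at a cost close to the least awareness that its particular problem requires.

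## References

- P. Amortila, N. Jiang, D. Madeka and D. Foster (2022). A few expert queries suffices for sample-efficient RL with resets and linear value approximation. arXiv:2207.08342.
- S. Arora and S. Safra (1998). Probabilistic checking of proofs: a new characterization of NP. *JACM* 45.
- C. Boutilier, R. Dearden and M. Goldszmidt (2000). Stochastic dynamic programming with factored representations. *Artificial Intelligence* 121.
- P. Erdős and R. Rado (1960). Intersection theorems for systems of sets. *J. London Math. Soc.* 35.
- P. Gopalan, R. Meka and O. Reingold (2013). DNF sparsification and a faster deterministic counting algorithm. *Computational Complexity* 22.
- W. T. Gowers (1997). Lower bounds of tower type for Szemerédi's uniformity lemma. *GAFA* 7.
- J. Halpern, N. Rong and A. Saxena (2010). MDPs with unawareness. arXiv:1006.2204.
- C. Innes and A. Lascarides (2019). Learning factored Markov decision processes with unawareness. arXiv:1902.10619.
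- M. Kearns, Y. Mansour and A. Ng (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49.
- S. Lovett, K. Wu and J. Zhang (2020). Decision list compression by mild random restrictions. arXiv:1909.10658.
- A. Majumdar (2026). Greedy is enough: sparse action discovery in agentic LLMs. arXiv:2601.08280.
- I. Osband and B. Van Roy (2014). Near-optimal reinforcement learning in factored MDPs. arXiv:1403.3741.
- A. Rosenberg and Y. Mansour (2021). Oracle-efficient regret minimization in factored MDPs with unknown structure. arXiv:2009.05986.
- S. Ross and J. A. Bagnell (2010). Efficient reductions for imitation learning. *AISTATS*.
- L. Stockmeyer (1974). *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT.
- J. Zhu, M. de Carvalho, Z. Yang and F. He (2025). When a reinforcement learning agent encounters unknown unknowns. arXiv:2505.13188.

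## Technical Supplement

Logarithms are to base 2 unless marked otherwise.

### Proof of Lemma 1

We have $|Z_0|\le2d$ and $|Z_h|\le(1+d|B|)|Z_{h-1}|$, which gives the size bound.

Suppose $V^B_{h-1}$ depends only on $Z_{h-1}$. Since $P(\cdot\mid s,a)$ is a product, each sum in (1) depends only on the parents of $Z_{h-1}$ under $a$. Hence $V_h^B$ depends only on $Z_h$. So does the maximising action $\pi(s)$, with ties broken in a fixed order.

Let $T_\pi$ be the Bellman operator of $\pi$. Then $T_\pi V_h^B\ge T_\pi V_{h-1}^B=V_h^B$. Iterating $T_\pi$ gives $V_\pi\ge V_h^B$. ∎

### Proof of Lemma 2

Restrict $\Omega$ to the support of $\mu$, so each coordinate has at most $u$ values. A *term* is an assignment to some coordinates, and its *width* is their number. Distinct terms form a *sunflower* with *core* $S$ if they all extend the term $S$, and their remainders involve pairwise disjoint coordinates. Put $p=u^{u+4}$ and $K=pu^2$.

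*A sunflower bound.* We claim that a set of terms of width at most $w\le u$, with no sunflower of $p+1$ members, has size at most $(K+1)^w$. This is clear for $w=0$.

For $w>0$, take a maximal subset of terms on pairwise disjoint coordinates. It has at most $p$ members and involves at most $pu$ coordinates. By maximality, every nonempty term contains one of at most $K$ coordinate–value pairs. Deleting one such pair from all terms that contain it gives a set of width at most $w-1$, still without a sunflower of $p+1$ members. So the size is at most $1+K(K+1)^{w-1}\le(K+1)^w$.

*Covering.* The *level* of a point $x$ is $\lfloor ug(x)\rfloor\in\{0,\dots,u\}$, and the level of round $i$ is that of $x_i$. Round $i$ *succeeds* if $f_i(x_i)\ge g(x_i)$. Its term $T_i$ is the restriction of $x_i$ to the coordinates on which $f_i$ depends.

A successful round *covers* every $x$ of the same level that satisfies $T_i$. For such $x$,

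$$f_i(x)=f_i(x_i)\ge g(x_i)>g(x)-1/u.$$

Let $e_i$ be the measure of the points not covered by the first $i$ rounds. It suffices to bound $\mathbb Ee_M$.

Call round $i$ a *miss* if it succeeds and no earlier round covers $x_i$. Given the past, this has probability at least $e_{i-1}/u$. Since $e_i$ is nonincreasing,

$$\mathbb E[\text{number of misses}]\ge(M/u)\,\mathbb Ee_M.\tag{5}$$

*Counting misses.* Call round $i$ an *accident* if, for some level $j$ and term $S$:

- the terms of the earlier successful rounds of level $j$ include a sunflower of $p$ members with core $S$; and
- $x_i$ satisfies $S$ but none of the terms of those rounds.

Given the past, there are at most $M2^u$ candidate pairs $(j,S)$, because $S$ is part of an earlier term. Fix one sunflower for each pair. Its $p$ remainders are satisfied independently, each with probability at least $u^{-u}$. So $x_i$ satisfies none of them with probability at most $(1-u^{-u})^p\le e^{-u^4}$. Hence some accident occurs with probability at most $M^22^ue^{-u^4}$.

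Suppose there is no accident. Misses of the same level have distinct terms. These contain no sunflower of $p+1$ members, since its latest round would be an accident. So there are at most $(u+1)(K+1)^u$ misses. By (5),

$$\mathbb Ee_M\le\frac{u(u+1)(K+1)^u}{M}+uM^22^ue^{-u^4}\le u^{u^2+7u+3}\,2^{-u^3}+2^{-u^3}\le2^{-u^3/2}.$$

The last step uses $(u^2+7u+3)\log u\le u^3/2-1$ for $u\ge16$. ∎

### Proof of Lemma 3

Put $\delta_h=\gamma^h(1-2^{-h})$. We show by induction that each $q$-regular $\mu$ has a nonempty $B$ with

$$|B|\le N_h,\qquad\mathbb E_\mu[V_h^{A^+}-V_h^B]\le\delta_h.$$

The first claim then follows, because $V_+-V_h^{A^+}\le\gamma^{h+1}/(1-\gamma)$.

For $h=0$, any single action will do. Let $h\ge1$. For each state $s$, take an action $a$ attaining the maximum in (1) over $A^+$. Apply the induction hypothesis to $P(\cdot\mid s,a)$, and add $a$ to the resulting set. This gives $B_s$ with

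$$|B_s|\le2N_{h-1},\qquad V_h^{B_s}(s)\ge V_h^{A^+}(s)-\gamma\delta_{h-1}.$$

By Lemma 1, the function $V_h^{B_s}$ depends on at most $(4dN_{h-1})^{h+1}\le u_h$ variables. Its values lie in $[0,h+1]$. Also $u_h\ge\max(16,q)$.

Apply Lemma 2 with $u=u_h$, $g(s)=V_h^{B_s}(s)/(h+1)$ and $f_i=V_h^{B_{x_i}}/(h+1)$. For some outcome, the exceptional set has measure at most $1/u_h$. Let $B$ be the union of the sets $B_{x_i}$ in that outcome. Then $|B|\le2^{u_h^3}\cdot2N_{h-1}\le N_h$, and $V_h^B\ge(h+1)\max_if_i$. Therefore

$$\mathbb E_\mu[V_h^{A^+}-V_h^B]\le\gamma\delta_{h-1}+\frac{2(h+1)}{u_h}\le\gamma\delta_{h-1}+(\gamma/2)^h=\delta_h.$$

Here we used $2(h+1)\le2^{h+1}$ and $u_h\ge(4/\gamma)^{h+1}$.

For the growth bound, let $t_h=\mathrm{Tow}(h+\log^*C+4)$. We show that $\log N_h\le\sqrt{t_h}$, which holds at $h=0$. For $h\ge1$ we have $\sqrt{t_{h-1}}\ge\max(\log C,\,16(h+1))$. Hence

$$\log\log N_h=4(h+1)(\log C+\log N_{h-1})\le8(h+1)\sqrt{t_{h-1}}\le t_{h-1}/2.$$

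So $\log N_h\le2^{t_{h-1}/2}=\sqrt{t_h}$, and $N_h\le\mathrm{Tow}(h+\log^*C+5)$. ∎

### Proof of Theorem 1

Apply Lemma 3 to the start distribution with $h=H$. Lemma 1 then gives a policy with error at most $\gamma^H/(1-\gamma)\le\epsilon$. It uses at most $N_H$ actions and observes at most $(2dN_H)^{H+1}$ variables. Both numbers are at most $N_{H+1}$. ∎

### Proof of Theorem 2

Put $\lambda=\gamma^H/(1-\gamma)$. By (3), each $v_m$ is at least $16$, $q$, $1/\rho$ and $\gamma^{-H}$.

*Step 1: advice comes with a local certificate.* For a nonterminal state $s$ and an action $a$, let $B_{s,a}$ be the set that Lemma 3 gives for $P(\cdot\mid s,a)$ with $h=H$. Define

$$f_{s,a}(t)=\mathcal R(t)+\gamma\,\mathbf 1[t\notin\mathcal S_e]\sum_{t'}P(t'\mid t,a)\,V_H^{B_{s,a}}(t').$$

This function is used only in the analysis. It satisfies

$$0\le f_{s,a}\le Q_+(\cdot,a),\qquad f_{s,a}(s)\ge Q_+(s,a)-\lambda.$$

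It depends only on $Z_{H+1}(B_{s,a}\cup\{a\})$, which has at most $(4dN_H)^{H+2}\le u_{H+1}$ variables.

*Step 2: the advice after each sequence covers most states.* Fix $\sigma\in\Sigma_m$, and condition on everything before its episodes are run. We generate an episode that follows $\sigma$ from a vector $x$ of independent draws. There is one draw for each start variable. There is also one for each step, variable and assignment to that variable's parents, taken from the corresponding row of its probability table. The episode reads the draws it needs.

The law of $x$ is a $q$-regular product. Let $s_m(x)$ be the state after $m$ steps, ignoring termination. By induction on $m$, each of its variables depends on at most $(q^d+d)^m$ coordinates of $x$.

Call $x$ *live* if $s_0(x),\dots,s_m(x)$ are all nonterminal. Set

$$g(x)=(1-\gamma)\max\{V_+(s_m(x))-\lambda,\,0\}$$

for live $x$, and $g(x)=0$ otherwise. Let episode $i$ have draws $x_i$ and recorded action $a_i$. Set $f_i(x)=(1-\gamma)f_{s_m(x_i),a_i}(s_m(x))$ if $x_i$ is live, and $f_i=0$ otherwise.

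Each $f_i$ depends on at most $v_m$ coordinates. Whenever the advice is correct or $x_i$ is not live, $f_i(x_i)\ge g(x_i)$. So Lemma 2 applies with $u=v_m$.

Call a state $s$ *bad for $\sigma$* if

$$\max_{a\in A_\sigma}Q_+(s,a)\le V_+(s)-2\lambda.$$

Let $e_\sigma$ be the probability that a fresh $x$ is live and $s_m(x)$ is bad. For such $x$, Step 1 gives

$$\max_if_i(x)\le(1-\gamma)\big(V_+(s_m(x))-2\lambda\big)\le g(x)-\gamma^H\le g(x)-1/v_m.$$

Hence $\mathbb Ee_\sigma\le2^{-v_m^3/2}$. Since $v_m$ doubles with $m$, we have $|\Sigma_m|\le2^{v_0^3+\dots+v_{m-1}^3}\le2^{v_m^3/4}$. Therefore

$$\mathbb E\sum_{\sigma\in\Sigma_m}e_\sigma\le2^{-v_m^3/4}\le\gamma^H.\tag{6}$$

*Step 3: the collected actions suffice.* Consider the fully aware policy that, having performed $\sigma$, takes the action in $A_\sigma$ with the highest $Q_+$. Its first $m$ actions always form a member of $\Sigma_m$.

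Any trajectory on which it performs $\sigma$ has the same probability when $\sigma$ is performed blindly. So the probability that it is still running at step $m$, in a state that is bad for its own sequence, is at most $\sum_{\sigma\in\Sigma_m}e_\sigma$.

Let $\Delta_m=V_+(s_m)-Q_+(s_m,a_m)$ along its trajectory, and let $\Delta_m=0$ once the episode has ended. We have $\Delta_m\le2\lambda$ outside bad states and $\Delta_m\le1/(1-\gamma)$ always. By (6), $\mathbb E\Delta_m\le3\lambda$.

Telescoping the Bellman equation shows that this policy's expected return over $H$ steps is at least

$$\mathbb EV_+(s_0)-\sum_{m<H}\gamma^m\,\mathbb E\Delta_m-\lambda.$$

It uses only actions in $B$, so that return is at most $\mathbb EV_H^B(s_0)$. Thus

$$\mathbb E[V_+(s_0)-V_H^B(s_0)]\le\frac{3\lambda}{1-\gamma}+\lambda.\tag{7}$$

*Step 4: the variables are found.* Condition on $B$. We have $\mathcal X\supseteq Z_H(B)$ provided the reward question, and each question asked about a pair in $Z_{H-1}(B)\times B$, gets at least one correct reply. There are at most $(2d|B|)^{H+1}$ such questions. Each fails with probability at most $e^{-\rho r}$. So the total failure probability is at most $\gamma^H$, which adds at most $\lambda$ to the expected error.

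*Step 5: a good policy is chosen.* If Step 4 succeeds, Lemma 1 shows that $\Pi$ contains a policy with $V_\pi\ge V_H^B$. Cutting episodes off lowers any value by at most $\lambda$. By Hoeffding's lemma, the largest estimation error over $\Pi$ has expectation at most

$$\frac1{1-\gamma}\sqrt{\frac{\ln(2|\Pi|)}{2k}}\le\lambda.$$

So selection loses at most $3\lambda$ in expectation. With (7) and Step 4, the expected error is at most

$$\frac{3\lambda}{1-\gamma}+5\lambda\le\frac{8\gamma^H}{(1-\gamma)^2}\le\epsilon.$$

*Step 6: cost.* For every outcome, line 2 runs at most $H2^{v_H^3}$ episodes, and this also bounds $|B|$. Further, $|\mathcal X|\le(4dr|B|)^{H+1}$ and $|\Pi|\le|B|^{q^{|\mathcal X|}}$.

The total cost is therefore bounded by an expression in $N_H$, $H$ and the fixed parameters that has a fixed number of sums, products and powers. For $t\ge4$, each such operation on numbers at most $t$ gives at most $2^{2^t}$. By Lemma 3, the cost is at most $\mathrm{Tow}(H+O(1))$. Finally, $H=\log_{1/\gamma}(1/\epsilon)+O(1)$. ∎

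### Proof of Lemma 4

Each $\phi_j$ is increasing in $w$, so each $F_j$ is increasing. Put $\tau_{10}=0$ and $\tau_j=\tau_{j-1}+1/b_j$. The $b_j$ are powers of two that at least double at each step, and $b_{11}=2^{16}$. Hence $\tau_j\le2^{-15}$. We show by induction that $\nu\{F_j>\tau_j\}\le2^{-b_j}$.

The function $F_{10}$ is the conjunction of 1024 bits, and $(2/3)^{1024}\le2^{-512}$.

Now let $j>10$. Write $F=F_{j-1}$, $\tau=\tau_{j-1}$, $b=b_{j-1}$ and $\ell=b-1$.

*Choosing the wiring.* Draw $\psi$ uniformly at random. For a fixed $e\in\{0,1\}^\ell$, the string $e\circ\psi$ has independent bits, each equal to one with probability $|e|/\ell$. If $|e|\le2\ell/3$, monotonicity and the induction hypothesis give

$$\Pr_\psi[F(e\circ\psi)>\tau]\le2^{-b}.$$

A uniform $e$ has $|e|>2\ell/3$ with probability at most $\exp(-\ell/18)$, by Hoeffding's inequality. By averaging, some wiring $\psi_j$ satisfies

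$$\Pr_e[F(e\circ\psi_j)>\tau]\le2^{-b}+\exp(-(b-1)/18)\le2^{-b/16},\tag{8}$$

where the last step uses $b\ge512$. Fix this wiring.

*One block serves few addresses.* Call block $z$ of $w$ *good* if $F(w_z)>\tau$. Let $e(y,z)\in\{0,1\}^\ell$ mark the positions where $y$ and $z$ agree. By (4),

$$\phi_j(w,y,z)=w_z\wedge(e(y,z)\circ\psi_j).$$

By monotonicity, $F(\phi_j(w,y,z))>\tau$ requires both that $z$ is good and that $F(e(y,z)\circ\psi_j)>\tau$. For fixed $z$ and uniform $y$, the string $e(y,z)$ is uniform. So (8) and a union bound give

$$F_j(w)\le\tau+2^{-b/16}\cdot\#\{\text{good blocks of }w\}.$$

If fewer than $b_j=2^{b/32}$ blocks are good, then $F_j(w)\le\tau+1/b_j=\tau_j$.

*Few blocks are good.* Under $\nu$, the $2^\ell$ blocks are independent, and each is good with probability at most $2^{-b}$. So at least $b_j$ are good with probability at most

$$\binom{2^\ell}{b_j}2^{-b\,b_j}\le\big(2^{\ell-b}\big)^{b_j}=2^{-b_j}.\qquad∎$$

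### Proof of Theorem 3

Every $\phi_j$ maps the zero register to zero. So at time $m$, only $W_{H-m}$ can be nonzero, and an action of any level other than $H-m$ clears all registers for good. In particular, reward can arrive only at time $H$.

An agent that plays the levels in order, with $z$ equal to the relevant bits of $Y$, keeps the current register all ones. It receives 1.

Each new $Y$ is independent of the past. By backward induction, a policy whose first action is $(H,z)$ when $Y=y$ therefore succeeds with probability at most $F_{H-1}(e(y,z))$. Here $e(y,z)$ again marks agreements. For fixed $z$ this string is uniform, and so is stochastically dominated by $\nu$.

Suppose the first action always lies in a fixed set of size $L$. By Lemma 4 and a union bound, the success probability is at most

$$2^{-15}+L\,2^{-b_{H-1}}.\tag{9}$$

Next, $b_j\ge64t$ with $t\ge8$ implies $b_{j+1}\ge2^{2t}\ge64\cdot2^t$. Since $b_{10}=64\cdot8$ and $8\ge\mathrm{Tow}(2)$, we get $b_j\ge64\,\mathrm{Tow}(j-8)$. Put $T=\mathrm{Tow}(H-9)$. For $L\le2^T=\mathrm{Tow}(H-8)$, the bound (9) is at most $2^{-15}+2^{-63T}\le2^{-14}$.

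This covers policies with at most $\mathrm{Tow}(H-8)$ actions. Now take a policy that reads at most $T$ bits before its first action, or sees an abstraction with at most $2^T$ values. Once its private randomness is fixed, its first action takes at most $2^T$ values, so the same bound holds. ∎

### Proof of Theorem 4

The upper bounds are Theorems 1 and 2.

For the lower bounds, take $H=\lfloor\log_{1/\gamma}(1/(2\epsilon))\rfloor$, which is at least 11 for small $\epsilon$. The audit problem is $(d,q)$-local and has optimal value $\gamma^H\ge2\epsilon$. By Theorem 3, any policy with at most $\mathrm{Tow}(H-8)$ actions has error at least $\gamma^H(1-2^{-14})>\epsilon$. Hence $\mathrm{Aw}(\epsilon)>\mathrm{Tow}(H-8)$.

An agent that starts with one action and hears $U$ replies is aware of at most $U+1$ actions. If $U<\mathrm{Tow}(H-8)$, every policy it can return has error above $\epsilon$. Since $H=\log_{1/\gamma}(1/\epsilon)-O(1)$, both claims follow. ∎
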